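\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Identification and Minimax Learning With Negative Controls:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kallus, Mao, Uehara and Zhang showed that bridge functions identify causal effects under unmeasured confounding without completeness or uniqueness, and they bounded the errors of minimax estimators of these functions. We give simpler, self-contained proofs. All three parts of their identification theorem follow together from one identity, which writes the bias as the mean of a product of two conditionally independent residuals. Their two convergence theorems for stabilized estimators follow from one argument. In it, a short induction on the sample size replaces Talagrand's inequality and the localization theorems built on it. The resulting bound is sharper and does not need a symmetric critic class.
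\end{abstract}

\section{Introduction}

When a confounder is not recorded, adjusting for the recorded covariates does not recover a causal effect. \emph{Negative controls} offer a way out. They are proxies for the missing confounder, and certain transformations of them, the \emph{bridge functions}, can stand in for the outcome regression and the inverse propensity score \citep{miao,cui}. The difficulty is that the equations defining a bridge function condition on the missing variable. The data determine only weaker equations, which may have additional solutions.

The main theorem of \citet[Theorem 4]{kmuz}, henceforth KMUZ, says that these additional solutions do no harm. If both observable equations can be solved and one true bridge function exists, then every solution yields the correct effect. KMUZ complement this with finite-sample bounds for minimax estimators. The hardest of these concern estimators with stabilizers (their Theorems 16 and 18). Those proofs, and the later versions we know of, import localized concentration theorems that rest on Talagrand's inequality.

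This paper does the following.
\begin{itemize}
\item We prove the identification theorem in one piece (Theorem~\ref{thm:id}). The existing route first shows that each type of true bridge function identifies the effect, and then that each type solves its observable equation. One product identity replaces these four calculations.
\item We prove both theorems on stabilized estimators at once (Theorem~\ref{thm:stab}). The only concentration result we quote is the Efron--Stein variance bound. The earlier identification proof was already elementary, so this is where most of the work is saved.
\item For completeness we derive the bounds for estimators without stabilizers (Theorem~\ref{thm:nostab}). Here the argument is that of KMUZ, written once for all cases.
\end{itemize}

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:id} states the identification theorem. Section~\ref{sec:est} defines the estimators, and Sections~\ref{sec:nostab}--\ref{sec:stab} state their guarantees. Section~\ref{sec:lit} discusses earlier work and the ideas we borrow. Complete proofs are in the appendix.

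\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $O=(Z,X,W,A,Y)$. Here $A$ is an action in a space with base measure $\mu$, $Y$ is an outcome, $X$ is a vector of covariates, and $Z,W$ are the negative control action and outcome. A confounder $U$ is not observed. For a known contrast $\pi$, the target is the \emph{generalized average causal effect} (GACE)
\[
J=\E\int Y(a)\,\pi(a\mid X)\,\rd\mu(a).
\]
We write $p(a\mid\cdot)$ for conditional densities of $A$ with respect to $\mu$. The model is that of KMUZ.

\begin{assumption}[Negative controls]\label{asm}
For all $a,z,u,x$:
\begin{enumerate}
\item $Y=Y(A,Z)$ and $W=W(A,Z)$, with $Y(a,z)=Y(a)$ and $W(a,z)=W$;
\item $(A,Z)\perp(Y(a),W)\mid U,X$;
\item $|\pi(a\mid x)/p(a\mid u,x)|<\infty$, where $0/0=0$.
\end{enumerate}
\end{assumption}

As in KMUZ, the first two conditions enter through their standard consequences
\begin{equation}\label{eq:ci}
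\E[Y\mid A=a,U,X]=\E[Y(a)\mid U,X],\qquad W\perp A\mid U,X,\qquad Z\perp (Y,W)\mid A,U,X.
\end{equation}
We also keep their convention that
\[
(\Tc h)(w,x)=\int h(w,a,x)\,\pi(a\mid x)\,\rd\mu(a)
\]
maps $L_2(W,A,X)$ into $L_2(W,X)$. So that the expectations below exist, we take the integral defining $J$ to converge absolutely and $Y$ to be square integrable.\footnote{Square integrability serves only to make $\E[\pi qY]$ exist, and the identification proof works whenever it does. Statement 1 of Theorem~\ref{thm:id} does not need even this. There we may replace $Y$ by $\E[Y\mid A,U,X]$, which is square integrable when $\Hb_0\ne\emptyset$. By \eqref{eq:ci}, this changes none of $\Hb_0$, $\Hb_0^\obs$ and $\E[rY]$.}

\paragraph*{Notation}
We drop the arguments of functions, so that $\pi=\pi(A\mid X)$. The letter $h$ ranges over $L_2(W,A,X)$, and $q$ over functions with $\pi q\in L_2(Z,A,X)$. The $L_2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The sample mean is $\E_n$, and $\|f\|_n^2=\E_nf^2$. We put $P_z=\E[\,\cdot\mid Z,A,X]$ and $P_w=\E[\,\cdot\mid W,A,X]$. A class is \emph{star-shaped} if it is closed under multiplication by numbers in $[0,1]$. As usual, suprema over function classes are taken to reduce to countable ones, and the minima defining estimators to be attained.

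\section{Identifying GACE via a Product of Residuals}\label{sec:id}

Define the latent and the observable inverse propensity weights
\[
r=\frac{\pi(A\mid X)}{p(A\mid U,X)},\qquad \rho=\frac{\pi(A\mid X)}{p(A\mid W,X)}.
\]

\begin{definition}[Bridge functions]
The sets of true and of observed-data bridge functions are
\begin{align*}
\Hb_0&=\{h:\E[Y-h\mid A,U,X]=0\}, & \Hb_0^\obs&=\{h:P_z(Y-h)=0\},\\
\Qb_0&=\{q:\E[\pi q-r\mid A,U,X]=0\}, & \Qb_0^\obs&=\{q:P_w(\pi q-\rho)=0\}.
\end{align*}
\end{definition}

The doubly robust (DR) score is $\phi(h,q)=\pi q\,(Y-h)+\Tc h$. It contains the regression (REG) score $\phi(h,0)=\Tc h$ and the inverse propensity weighting (IPW) score $\phi(0,q)=\pi qY$.

\begin{theorem}[Identification; Theorem 4 of KMUZ]\label{thm:id}
Let Assumption~\ref{asm} hold, and let at least one of $\Hb_0,\Qb_0$ be nonempty. If $h_0\in\Hb_0^\obs$ and $q_0\in\Qb_0^\obs$, then for all $h$ and $q$,
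\begin{equation}\label{eq:mixed}
\E\phi(h,q)-J=\E[\pi(q-q_0)(h_0-h)].
\end{equation}
In particular:
\begin{enumerate}
\item if $\Hb_0$ and $\Qb_0^\obs$ are nonempty, every $h_0\in\Hb_0^\obs$ satisfies $J=\E[\Tc h_0]$;
\item if $\Qb_0$ and $\Hb_0^\obs$ are nonempty, every $q_0\in\Qb_0^\obs$ satisfies $J=\E[\pi q_0Y]$;
\item in either case, every pair in $\Hb_0^\obs\times\Qb_0^\obs$ satisfies $J=\E\phi(h_0,q_0)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:id}, rests on an identity that holds whether or not any bridge function exists:
\begin{equation}\label{eq:key}
B(h,q):=\E\phi(h,q)-J=\E[(\pi q-r)(Y-h)].
\end{equation}
View $B$ as a table with rows $h$ and columns $q$. A true bridge function gives a row or column of zeros. An observed-data bridge function gives a constant row or column. Since every row meets every column, both constants are zero.

\section{Minimax Estimation of Bridge Functions}\label{sec:est}

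Fix $h_0\in\Hb_0^\obs$ and $q_0\in\Qb_0^\obs$. KMUZ fit $h$ in a class $\Hb$ against critics in $\Qb'\subseteq L_2(Z,A,X)$, and $q$ in a class $\Qb$ against critics in $\Hb'\subseteq L_2(W,A,X)$. The following dictionary lets us treat the two problems together.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Problem & Candidate $\theta$ & Class $\Theta$ & $\theta_0$ & Critics $\Gb$ & Moment $m(\theta,g)$ & Residual $R_\theta$\\
\midrule
Outcome & $h$ & $\Hb$ & $h_0$ & $\Qb'$ & $\theta g-Yg$ & $P_z(\theta-\theta_0)$\\
Action & $\pi q$ & $\pi\Qb$ & $\pi q_0$ & $\Hb'$ & $\theta g-\Tc g$ & $P_w(\theta-\theta_0)$\\
\bottomrule
\end{tabular}
\end{center}
Since $\Tc g=\E[\rho g\mid W,X]$, the observed-data bridge equations give, in both problems,
\begin{equation}\label{eq:moment}
\E m(\theta,g)=\E[(\theta-\theta_0)g]=\langle R_\theta,g\rangle .
\end{equation}
The estimators without a stabilizer and with a stabilizer of weight $\lambda>0$ are, respectively,
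\begin{align}
\hat\theta&\in\argmin_{\theta\in\Theta}\ \sup_{g\in\Gb}\ |\E_nm(\theta,g)|,\label{eq:est1}\\
\hat\theta&\in\argmin_{\theta\in\Theta}\ \sup_{g\in\Gb}\ \E_n[m(\theta,g)-\lambda g^2].\label{eq:est2}
\end{align}

\section{Finite-sample Bounds without Stabilizers}\label{sec:nostab}

Let $\omega$ denote the other argument of the score: $\pi q$ in the outcome problem and $h$ in the action problem. Let $\omega_0$ be $\pi q_0$ or $h_0$ accordingly, and write the score as $\phi_{\theta,\omega}$.

\begin{theorem}[IPW, REG and DR estimators]\label{thm:nostab}
Assume the conditions of Theorem~\ref{thm:id}. Let $\hat\theta$ satisfy \eqref{eq:est1}, let $\hat\omega$ be any estimator with values in a class $\Omega$, and put
\[
\Gamma=\inf_{\theta\in\Theta}\sup_{g\in\Gb}|\E[(\theta-\theta_0)g]|+2\sup_{\theta\in\Theta,\,g\in\Gb}|(\E_n-\E)m(\theta,g)|.
\]
Then
\[
|\E_n\phi_{\hat\theta,\hat\omega}-J|\le\sup_{\theta\in\Theta,\,\omega\in\Omega}|(\E_n-\E)\phi_{\theta,\omega}|+\Gamma+\inf_{g\in\Gb}\sup_{\theta\in\Theta,\,\omega\in\Omega}|\E[(\theta-\theta_0)(\omega_0-\omega-g)]|.
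\]
If $R_\theta\in\Gb$ for all $\theta\in\Theta$, then also $\|R_{\hat\theta}\|^2\le\Gamma$.
\end{theorem}

Taking $\Omega=\{0\}$ gives the REG and IPW bounds of KMUZ (their Theorem 7). Taking $\Omega$ to be the other bridge class gives their two DR bounds (Theorem 9). The last assertion, with $\theta_0\in\Theta$, gives their Theorem 13.

\section{Finite-sample Bounds with Stabilizers}\label{sec:stab}

\begin{definition}[Critical radius]\label{def:crit}
Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and write $\E_n[\sigma f]=n^{-1}\sum_i\sigma_if(O_i)$. A number $t>0$ is \emph{critical} for a star-shaped class $\Fc$ if, almost surely,
\begin{equation}\label{eq:crit}
\E_\sigma\sup\{\E_n[\sigma f]:f\in\Fc,\ \|f\|_n\le t\}\le t^2 .
\end{equation}
\end{definition}

By star-shapedness, the left side divided by $t$ is nonincreasing in $t$. Hence any number larger than a critical one is critical.

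\begin{theorem}[Convergence rate with stabilizers]\label{thm:stab}
Let $\Gb$ be star-shaped. Let $K\ge1$ bound the absolute values of all functions in $\Theta$ and $\Gb$. Let it also bound $|Y|$ in the outcome problem, and $\kappa(X)=\int|\pi(a\mid X)|\,\rd\mu(a)$ in the action problem. Fix $\theta'\in\Theta$ and $\delta\in(0,1)$, let $\eta$ be critical for $\Gb$ and for $(\Theta-\theta')\Gb=\{(\theta-\theta')g:\theta\in\Theta,g\in\Gb\}$, and put
\[
\beta=\|R_{\theta'}\|,\qquad \varepsilon=\sup_{\theta\in\Theta}\inf_{g\in\Gb}\|g-(R_\theta-R_{\theta'})\|,\qquad \eta'=\eta+\sqrt{\frac{1+\log(1/\delta)}{n}} .
\]
Then, with probability at least $1-\delta$, the estimator \eqref{eq:est2} satisfies
\begin{equation}\label{eq:rate}
\|R_{\hat\theta}\|\le\varepsilon+C\sqrt{1+\lambda^{-1}}\,\bigl(\beta+(1+\lambda)\eta'\bigr),
\end{equation}
where $C$ depends only on $K$.
\end{theorem}

Here $\beta$ measures the failure of realizability and $\varepsilon$ the failure of closedness. We have $\sqrt{1+\lambda^{-1}}\le1+\lambda^{-1/2}$ and $2\beta\lambda^{-1/2}\le\eta'+\beta^2/(\lambda\eta')$. So \eqref{eq:rate} implies
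\[
\|R_{\hat\theta}\|=O\Bigl((1+\lambda+\lambda^{-1})\eta'+\varepsilon+\frac{\beta^2}{\lambda\eta'}+\beta\Bigr),
\]
which is the conclusion of Theorems 16 and 18 of KMUZ. For fixed $\beta>0$, their bound diverges as $\eta'\to0$, whereas \eqref{eq:rate} stays bounded.

Their hypotheses imply ours, as follows.
\begin{itemize}
\item Their critical radius has $t^2/\|\Fc\|_\infty$ on the right of \eqref{eq:crit}, so it presupposes bounded critics. Multiplying it by $\max(1,1/\|\Fc\|_\infty)$ makes it critical in our sense, and their $O(\cdot)$ treats sup norms as constants.
\item The convention that $\Tc$ maps $L_2$ into $L_2$ forces $\kappa$ to be bounded. Indeed, $\Tc(f\operatorname{sign}\pi)=f\kappa$ must be square integrable for every $f\in L_2(X)$.
\item They use $\eta$ as a nonrandom bound on the empirical radius, as we do. Appendix~\ref{app:random} shows that the theorem also holds if $\eta$ depends on the sample.
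\end{itemize}

\section{Related Literature}\label{sec:lit}

\subsection{Negative Controls}

\citet{miao} and \citet{cui} obtain identification from completeness conditions. KMUZ replace these by the existence of a second bridge function; \citet{zhang} also study nonunique bridge functions. The underlying principle is that a linear functional is constant on the solutions of a linear equation whenever the adjoint equation is solvable \citep{severini}. The shortest account we know is \citet[Remark 1]{bennett}, and fact (b) in our proof is this principle.

That principle gives a common value, but does not show that the value is the causal effect. For this one has needed Lemmas 2 and 3 of KMUZ, which are the four calculations mentioned in the introduction. Our contribution is to replace them by \eqref{eq:key} and a single use of conditional independence. Product-form remainders are themselves familiar: \eqref{eq:mixed} is the mixed bias property (\citealp{rotnitzky}; \citealp[Lemma 1]{bennett}), which KMUZ also use once identification is established.

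\subsection{Minimax Estimation and Concentration}

KMUZ adapt the analysis of \citet{dikkala}. It invokes localized concentration theorems from \citet[Chapter 14]{wainwright} and \citet{foster}. It then uses the symmetry of the critic class, rescales a critic to the critical radius, and splits into two cases. Under exact closedness, \citet[Lemma 10]{bennett} use the residual itself as the critic, and Step II of our proof is that idea with a square completed. They still import localized concentration, as does the recent work of \citet{shen}. The exposition of \citet{laan} derives such concentration from Bousquet's form of the inequality of \citet{talagrand}.

We replace this input by Lemma~\ref{lem:mgf}. That lemma belongs to the family of infimum-convolution and weak transport inequalities of \citet{maurey}, \citet{marton} and \citet{samson}; see also \citet{gozlan}. Induction over coordinates is their method, and Samson applies it to empirical processes with sharp constants. We claim no priority for inequalities of this type. Our point is that a crude version is enough here, and that its induction step needs only $e^x\le1+x+x^2$.

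Keeping a negative quadratic term inside a Rademacher average is due to \citet{liang}. \citet{kanade} obtain exponential tails for such processes from an exponential Efron--Stein inequality. Symmetrization and contraction are classical \citep{ledoux}, and we repeat the standard arguments where we use them.

Finally, in the action problem KMUZ apply their concentration lemma to $\Tc\Hb'$, although their hypotheses do not mention the critical radius of that class. We treat this term by Jensen's inequality and a truncation, so no further hypothesis is needed.

\section{Conclusions}

Identification without completeness comes down to writing the bias as a product of two residuals. The rates for stabilized estimators come down to one exponential inequality and one completed square. KMUZ deduce their later results on plug-in and cross-fitted estimators from \eqref{eq:mixed} and these rates, and we have not tried to shorten those deductions.

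\appendix

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:id}}\label{app:id}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Integrating out $A$ and using the first two relations in \eqref{eq:ci}, we get
\begin{equation}\label{eq:weights}
\E[rY]=J,\qquad \E[rh]=\E[\Tc h]=\E[\rho h]\quad\text{for all }h.
\end{equation}
The three equalities condition on $(U,X)$, $(W,U,X)$ and $(W,X)$, respectively. In each, the density of $A$ cancels the denominator of the weight. This is legitimate because, by overlap, $p(a\mid U,X)$ and its average $p(a\mid W,X)$ are positive wherever $\pi(a\mid X)\neq0$.

By \eqref{eq:weights} we have $P_wr=\rho$ and $\E[\Tc h]-J=-\E[r(Y-h)]$. The latter is \eqref{eq:key}:
\[
B(h,q)=\E[(\pi q-r)(Y-h)].
\]
We read off two facts.
\begin{enumerate}
\item[(a)] The two factors are independent given $(A,U,X)$, by \eqref{eq:ci}. So $B(h,q)=0$ if $h\in\Hb_0$ or $q\in\Qb_0$.
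\item[(b)] Since $P_w(\pi q_0-r)=0$ and $P_z(Y-h_0)=0$, we have $B(h,q_0)=B(h_0,q_0)=B(h_0,q)$ for all $h,q$.
\end{enumerate}
Choosing $h\in\Hb_0$ or $q\in\Qb_0$ shows that the common value in (b) is zero. Statements 1, 2 and 3 are the equations $B(h_0,0)=0$, $B(0,q_0)=0$ and $B(h_0,q_0)=0$. Also, the right side of \eqref{eq:mixed} equals $B(h,q)-B(h_0,q)-B(h,q_0)+B(h_0,q_0)=B(h,q)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:nostab}}

\begin{proof}[Proof of Theorem~\ref{thm:nostab}]
By \eqref{eq:moment}, the objective in \eqref{eq:est1} differs from $\sup_g|\E[(\theta-\theta_0)g]|$ by at most $\sup_{\theta,g}|(\E_n-\E)m(\theta,g)|$. Its minimizer therefore satisfies $|\E[(\hat\theta-\theta_0)g]|\le\Gamma$ for all $g\in\Gb$. Taking $g=R_{\hat\theta}$ gives the last assertion. For any $g\in\Gb$, \eqref{eq:mixed} gives
\[
\E_n\phi_{\hat\theta,\hat\omega}-J=(\E_n-\E)\phi_{\hat\theta,\hat\omega}+\E[(\hat\theta-\theta_0)g]+\E[(\hat\theta-\theta_0)(\omega_0-\hat\omega-g)],
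\]
where $\E$ holds the estimated functions fixed. Bound the three terms and minimize over $g$.
\end{proof}

\subsection{Supporting Lemmas for Section~\ref{sec:stab}}

If a random variable $\xi$ takes values in an interval of length one, then $e^x\le1+x+x^2$ for $|x|\le1$ gives
\begin{equation}\label{eq:one}
\log\E e^{\xi}\le\E\xi+\Var\xi .
\end{equation}
The first lemma extends this to suprema of sums.

\begin{lemma}\label{lem:mgf}
Let $(a_j,\xi_j)$ be a countable family, where the numbers $a_j$ are bounded and the functions $\xi_j$ satisfy $|\xi_j|\le1/2$. Put $v_j(o)=\E[(\xi_j(o)-\xi_j(O))^2]$. Then
\[
\log\E\exp\sup_j\Bigl\{a_j+\sum_{i=1}^n\xi_j(O_i)\Bigr\}\le\E\sup_j\Bigl\{a_j+\sum_{i=1}^n(\xi_j+v_j)(O_i)\Bigr\}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take the family to be finite. We use induction on $n$, the case $n=0$ being trivial. Put
\[
S_j=a_j+\sum_{i<n}(\xi_j+v_j)(O_i),\qquad \psi(o)=\E\max_j\{S_j+\xi_j(o)\}.
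\]
Let $j(o)$ be the first index attaining this maximum; it depends on $O_1,\dots,O_{n-1}$ as well as on $o$. Condition on $O_n$ and apply the induction hypothesis with $a_j+\xi_j(O_n)$ in place of $a_j$. This bounds the left side of the lemma by $\log\E e^{\psi(O_n)}$.

Using the index $j(o)$ at another point $o'$ shows that
\[
\psi(o)-\psi(o')\le\E[\xi_{j(o)}(o)-\xi_{j(o)}(o')]\le1 .
\]
Hence, with $O$ an independent copy of $O_n$, Jensen's inequality gives
\begin{equation}\label{eq:var}
\Var\psi(O_n)=\E\bigl[(\psi(O_n)-\psi(O))_+^2\bigr]\le\E\,v_{j(O_n)}(O_n).
\end{equation}
By \eqref{eq:one}, $\log\E e^{\psi(O_n)}\le\E[S_{j(O_n)}+(\xi_{j(O_n)}+v_{j(O_n)})(O_n)]$, which is at most the right side of the lemma.
\end{proof}

The second lemma uses the Efron--Stein inequality \citep[Theorem 3.1]{blm}. It states that if $N$ is a square-integrable function of independent variables, and $N^{(i)}$ is obtained by resampling the $i$th variable, then $\Var N\le\sum_i\E[(N-N^{(i)})_+^2]$.

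\begin{lemma}\label{lem:dev}
Let $\Fc$ be star-shaped and bounded by $K\ge1$, and let $t\ge n^{-1/2}$ be critical for $\Fc$. Let $\ell_f(o)=\ell(o,f(o))$, where $\ell(o,\cdot)$ vanishes at $0$ and is $M$-Lipschitz on $[-K,K]$. If $0<\gamma\le M$, then with probability at least $1-2e^{-nt^2}$,
\[
|(\E_n-\E)\ell_f|\le\gamma\|f\|^2+36K^2M^2t^2/\gamma\qquad\text{for all }f\in\Fc .
\]
The same holds with $\E[\ell_f\mid W,X]$ in place of $\ell_f$.
\end{lemma}

\begin{proof}
Dividing $\ell$ and $\gamma$ by $M$, we may assume $M=1$. Put $s=\gamma/(8K)$ and
\[
D=\sup_f\{(\E_n-\E)\ell_f-\gamma\|f\|^2\}.
\]
Apply Lemma~\ref{lem:mgf} with $\xi_f=s\ell_f$ and $a_f=-ns(\E\ell_f+\gamma\|f\|^2)$. Here $v_f\le2s^2(f^2+\|f\|^2)$ and $2s\le\gamma/4$. Writing $k_f=\ell_f+\gamma f^2/2$, we obtain the first line of
\begin{equation}\label{eq:chain}
\begin{aligned}
\frac1{ns}\log\E e^{nsD}&\le\E\sup_f\bigl\{(\E_n-\E)k_f-\tfrac\gamma4(\E_n+\E)f^2\bigr\}\\
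&\le2\,\E\sup_f\E_n\bigl[\sigma k_f-\tfrac\gamma4f^2\bigr]\\
&\le2\,\E\sup_f\E_n\bigl[2K\sigma f-\tfrac\gamma4f^2\bigr].
\end{aligned}
\end{equation}
For the second line, use Jensen's inequality to replace each inner $\E$ by the mean over an independent sample $O_1',\dots,O_n'$. Swapping $O_i$ and $O_i'$ at random inserts the signs and leaves the penalty unchanged. Then split the supremum between the two samples.

For the third line, note that $k_f(o)$ is a $2K$-Lipschitz function of $f(o)$. We can thus replace it by $2Kf(o)$ one observation at a time, because for any bounded $c(f)$ and a single sign $\sigma$,
\begin{align*}
2\,\E_\sigma\sup_f\{c(f)+\sigma k_f(o)\}&\le\sup_{f,f'}\{c(f)+c(f')+2K|f(o)-f'(o)|\}\\
&=2\,\E_\sigma\sup_f\{c(f)+2K\sigma f(o)\}.
\end{align*}

Now fix the sample and let $N\ge0$ be the supremum in \eqref{eq:crit}. Resampling $\sigma_i$ lowers $N$ by at most $|\sigma_i-\sigma_i'|\,|f(O_i)|/n$, where $f$ is the maximizer. So Efron--Stein gives $\Var_\sigma N\le2t^2/n$, and hence $\E_\sigma N^2\le3t^4$. Star-shapedness gives $\E_n[\sigma f]\le N(1+\|f\|_n/t)$ for every $f\in\Fc$. Maximizing a quadratic in $\|f\|_n$, we get
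\begin{equation}\label{eq:offset}
\E_\sigma\sup_f\E_n\bigl[2K\sigma f-\tfrac\gamma4f^2\bigr]\le\E_\sigma\Bigl[2KN+\frac{4K^2N^2}{\gamma t^2}\Bigr]\le\frac{14K^2t^2}{\gamma}.
\end{equation}
By \eqref{eq:chain} and Markov's inequality, $D\le28K^2t^2/\gamma+t^2/s\le36K^2t^2/\gamma$ outside an event of probability at most $e^{-nt^2}$. The same applies to $-\ell$.

Finally, if $\ell_f$ is replaced by $\E[\ell_f\mid W,X]$, the new supremum is at most $\E[D\mid(W_i,X_i)_{i\le n}]$. By Jensen's inequality, it obeys the same exponential moment bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:stab}}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Put $L(\theta,g)=m(\theta,g)-\lambda g^2$, $\Lambda=1+\lambda$, $M=2K\Lambda$ and $t=2\eta'$. Constants $C$ depend only on $K$.

\emph{Step I: the objective is close to its mean.} We show that, with probability at least $1-\delta$, for all $\theta\in\Theta$ and $g\in\Gb$,
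\begin{equation}\label{eq:unif}
|(\E_n-\E)L(\theta,g)|\le\tfrac\lambda2\|g\|^2+\Delta,\qquad\Delta=C(\beta^2+\Lambda^2t^2)/\lambda .
\end{equation}
The function $L(\theta,g)$ is a sum of three terms: $(\theta-\theta')g$, then $\theta'g-\lambda g^2$, then $-Yg$ or $-\Tc g$. It suffices to bound the deviation of each by $\lambda\|g\|^2/6+\Delta/3$.

For the first term, apply Lemma~\ref{lem:dev} to $\Fc=(\Theta-\theta')\Gb$ with $\ell_f=f$ and $\gamma=\lambda/(24K^2)$. This class is star-shaped and bounded by $2K^2$, and $\|(\theta-\theta')g\|\le2K\|g\|$. The terms $\theta'g-\lambda g^2$ and $Yg$ are $M$-Lipschitz in the value of $g$, so for them apply the lemma to $\Fc=\Gb$ with $\gamma=\lambda/6$.

It remains to treat $\Tc g=\E[\rho g\mid W,X]$ in the action problem. Let $\bar\rho$ be $\rho$ clipped to $[-M,M]$. The last sentence of Lemma~\ref{lem:dev}, with $\gamma=\lambda/6$, handles $\E[\bar\rho g\mid W,X]$. The remainder is at most $KV$ in absolute value, where
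\[
V=\E\bigl[\,|\rho-\bar\rho|\bigm|W,X\bigr]\le\kappa(X)\le K.
\]
Since $\rho=P_w\theta'-R_{\theta'}$, we have $|\rho-\bar\rho|\le(|R_{\theta'}|-K\Lambda)_+\le R_{\theta'}^2/(4K\Lambda)$, so $\E V\le\beta^2/(4K\Lambda)$. Also $\E e^{V/K}\le e^{2\E V/K}$, so $\E_nV\le2\E V+Kt^2$ outside an event of probability at most $e^{-nt^2}$. The deviation of the remainder is then at most $K(\E_nV+\E V)\le\beta^2/\Lambda+K^2t^2$, which is absorbed in $\Delta/3$.

The total failure probability is at most $7e^{-nt^2}\le\delta$, which proves \eqref{eq:unif}.

\emph{Step II: completing the square.} By \eqref{eq:moment}, $\E L(\theta,g)=\langle R_\theta,g\rangle-\lambda\|g\|^2$. The definition of $\hat\theta$ and \eqref{eq:unif} give
\[
\sup_g\E_nL(\hat\theta,g)\le\sup_g\E_nL(\theta',g)\le\sup_g\bigl\{\beta\|g\|-\tfrac\lambda2\|g\|^2\bigr\}+\Delta\le\frac{\beta^2}{2\lambda}+\Delta .
\]
Let $\tau=1/(3\Lambda)$. For every $g\in\Gb$, the function $\tau g$ is also a critic, and \eqref{eq:unif} gives
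\[
\E_nL(\hat\theta,\tau g)\ge\tau\langle R_{\hat\theta},g\rangle-\tfrac32\lambda\tau^2\|g\|^2-\Delta\ge\tfrac\tau2\bigl(\|R_{\hat\theta}\|^2-\|R_{\hat\theta}-g\|^2\bigr)-\Delta .
\]
Since $\inf_g\|R_{\hat\theta}-g\|\le\varepsilon+\beta$, the two displays yield
\[
\|R_{\hat\theta}\|^2\le(\varepsilon+\beta)^2+6\Lambda\Bigl(\frac{\beta^2}{2\lambda}+2\Delta\Bigr)\le(\varepsilon+\beta)^2+C\,\frac\Lambda\lambda\,(\beta^2+\Lambda^2t^2).
\]
Taking square roots gives \eqref{eq:rate}.
\end{proof}

\subsection{Extension to Data-dependent Radii}\label{app:random}

Nothing above depends on this subsection. We show that Theorem~\ref{thm:stab} remains true when $\eta$ is a statistic satisfying \eqref{eq:crit} on the observed sample.

Lemma~\ref{lem:mgf} has a lower-tail companion: if $|\xi_j|\le1/8$, then
\begin{equation}\label{eq:lower}
\log\E\exp\Bigl(-\sup_j\Bigl\{a_j+\sum_{i=1}^n(\xi_j+4v_j)(O_i)\Bigr\}\Bigr)\le-\E\sup_j\Bigl\{a_j+\sum_{i=1}^n\xi_j(O_i)\Bigr\}.
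\end{equation}
To prove it, define $\psi$ and $j(o)$ as before, but with $S_j=a_j+\sum_{i<n}\xi_j(O_i)$. Put $w(o)=\E v_{j(o)}(o)\in[0,1/16]$. By induction, the left side is at most $\log\E e^{-(\psi+4w)(O_n)}$. The function $\psi+4w$ has oscillation at most $1/2$, and \eqref{eq:var} gives $\Var(\psi+4w)\le2\E w+32\E w^2\le4\E w$. So \eqref{eq:one} bounds the left side by $-\E\psi$, which is \eqref{eq:lower}.

Now repeat the proof of Lemma~\ref{lem:dev} with $2\gamma\|f\|^2$ in the definition of $D$. The extra penalty passes through \eqref{eq:chain}, whose last line becomes $2\E S$ with
\[
S=\sup_f\bigl\{\E_n[2K\sigma f-\tfrac\gamma4f^2]-\tfrac\gamma2\|f\|^2\bigr\}.
\]
Thus, for any $x>0$, we have $D\le2\E S+x/(ns)$ with probability at least $1-e^{-x}$.

Let $s'=\gamma/(576K^2)$. Apply \eqref{eq:lower} to the pairs $(\sigma_i,O_i)$, with $\xi_f=s'(2K\sigma f-\gamma f^2/4)$ and $a_f=-ns'\gamma\|f\|^2/2$. Here $|\xi_f|\le3Ks'|f|\le1/8$, so $4v_f\le s'\gamma(f^2+\|f\|^2)/8$. Therefore
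\[
\E e^{-ns'S'}\le e^{-ns'\E S},\qquad\text{where }S'=\sup_f\E_n[2K\sigma f-\tfrac\gamma8f^2].
\]
Jensen's inequality in $\sigma$ and Markov's inequality give $\E S\le\E_\sigma S'+x/(ns')$ with probability at least $1-e^{-x}$. The bound \eqref{eq:offset} holds sample by sample. With $\gamma/2$ in place of $\gamma$, it gives $\E_\sigma S'\le28K^2t^2/\gamma$ even when $t\ge n^{-1/2}$ is random.

Consequently, with probability at least $1-4e^{-x}$, each assertion of Lemma~\ref{lem:dev} holds with right side $2\gamma\|f\|^2+CK^2M^2(t^2+x/n)/\gamma$. Use this in Step I with each $\gamma$ halved and $x=\log(13/\delta)$, and bound $\E_nV$ by $2\E V+Kx/n$. The failure probability is at most $13e^{-x}=\delta$. Since $x/n\le t^2$, we again obtain \eqref{eq:unif}, and Step II is unchanged.

\end{document}
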